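\documentclass[prl,aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\sm}{\mathsf{m}}

\begin{document}

\title{Exact Thermalization and Decoherence of a Small System\\
with a Banded Gaussian Coupling to a Large Bath}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the large-bath limit of the model of Genway, Ho and Lee, in which a
few-level system is coupled to a bath by a real Gaussian matrix that is banded
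in energy. For any fixed coupling strength and inverse temperature, and any
nonrandom initial state of bounded energy spread, we prove that the reduced
density matrix approaches the thermal state with a single relaxation factor.
This factor differs from the approximate one proposed for the model. The
mean-square error vanishes with the level spacing $\Delta$, uniformly over all
times outside $\Delta^{-1+\alpha}<t<\Delta^{-1-\alpha}$, for any $\alpha>0$.
We prove that the factor decays exponentially at every coupling. At infinite
temperature and large coupling $c$, the best decay rate that holds uniformly in
$c$ grows as $c^{1/10}$, with a constant fixed by a pole of a Painlev\'e
transcendent. Finally, with high probability, every state of bounded energy
spread is nearly thermal during most of every sufficiently long time window.
\end{abstract}

\maketitle

A small quantum system attached to a large nonintegrable bath is expected to
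lose its coherence and reach a Gibbs state. The eigenstate thermalization
hypothesis (ETH)~\cite{ETH} accounts for the final state, but not for the course
of the relaxation. Genway, Ho and Lee (GHL)~\cite{GHL} studied this course for a
random coupling with a banded energy profile $c(E)$. For level spacing
$\Delta\to0$ and times $t\ll1/\Delta$, they found that populations and
coherences relax with the factor
\begin{equation}\label{eq:GHL}
e^{-2\Lambda(t)},\qquad \Lambda(t)=\int c(E)\,\frac{1-\cos Et}{E^2}\,dE .
\end{equation}
This is a Gaussian followed by an exponential tail of rate $2\pi c(0)$. They
pointed out that their Brownian-motion method is approximate for a banded
coupling and overestimates the rate when the coupling is strong.

Later work gave a better prediction. For a constant density of states, Dabelow
and Reimann~\cite{DR1,DR2} derived, at a physical level of rigor, a relaxation
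law based on the self-consistent equation for Wigner's band
matrices~\cite{Wigner,FCIC} (see also~\cite{NP}). They argued that its tail is
ultimately exponential at any coupling. The rigorous dynamical results known to
us concern other couplings. They cover an unbanded coupling to a two-level
system at fixed times~\cite{LP}, an unbanded perturbation in the weak-coupling
limit~\cite{EHRR}, and block-band matrices~\cite{EHV}. ETH and local laws for two
resolvents have been proved for unbanded perturbations~\cite{CEH}, and in the
bulk for Wigner-type matrices, which include band matrices on a bounded energy
range~\cite{ER}.

In this Letter we prove the exact relaxation law of the banded model and extend
it to finite temperature. The law holds for individual pure states, almost up to
the Heisenberg time $1/\Delta$ and at all times sufficiently beyond it. We prove
that the tail is exponential, and we find its strong-coupling rate at infinite
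temperature. We also bound the time that \emph{any} state of bounded energy
spread can spend out of equilibrium within a given window.

\emph{The model.}--- The system has a fixed number $N_s\ge2$ of levels
$\varepsilon_s$, and the bath has levels $\epsilon_b$. We label the $N$ product
states by $j=(s,b)$, and measure their energies $E_j=\varepsilon_s+\epsilon_b$
from the energy of interest. The Hamiltonian is $H=H_0+V$, with
$H_0=\sum_jE_j\ket j\bra j$. The matrix $V$ is real symmetric, and its entries
with $j\le k$ are independent centered Gaussians with
\begin{equation}\label{eq:var}
\E V_{jk}^2=(1+\delta_{jk})v_{jk},\qquad
v_{jk}=\Delta\,c(E_j-E_k)\,e^{-\beta(E_j+E_k)/2}.
\end{equation}
We let $\Delta\to0$ at fixed $\beta\in\R$ and fixed profile $c$. The levels are
nonrandom and may depend on $\Delta$. We assume the following throughout.
\begin{itemize}
\item[(A1)] There are $p_s>0$ with $\sum_sp_s=1$ such that
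$\Delta\,\#\{b:E_{sb}\in I\}\to p_s\int_Ie^{\beta E}dE$ for every bounded
interval $I$.
\item[(A2)] Each interval $[E,E+1]$ contains at most $Ce^{\beta E}/\Delta$
levels, and $L=\max_j|E_j|$ obeys $Le^{|\beta|L}=\Delta^{-o(1)}$.
\item[(A3)] The profile $c$ is even, nonnegative and of bounded variation. It
vanishes outside $[-W,W]$ and is bounded below by a positive constant near $0$.
\end{itemize}
Thus $v_{jk}$ is $c$ times the local level spacing. If the $\varepsilon_s$ are
fixed, (A1) forces the Gibbs weights $p_s\propto e^{-\beta\varepsilon_s}$. In the
setting of GHL, the bath density $\nu_b$ is constant on the scale of the
coupling. This is the case $\beta=0$, $p_s=\nu_b(-\varepsilon_s)\Delta$, where
the $p_s$ can differ if the system gaps diverge. Their flat band, with $c(E)=c$
for $|E|<W$ and zero otherwise, satisfies (A3). We need no assumption on level
statistics.

\emph{Central Result.}--- Let $\psi(t)=U(t)\Psi$, where $U(t)=e^{-iHt}$ and
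$\Psi$ is a unit vector, possibly entangled. The reduced density matrix is
$\rho_{ss'}(t)=\sum_b\psi_{sb}(t)\overline{\psi_{s'b}(t)}$. Put
$K(\omega)=c(\omega)e^{\beta\omega/2}$ and
$\hat K(t)=\int K(\omega)e^{-i\omega t}d\omega$, and define $g$ by the Volterra
equation
\begin{equation}\label{eq:g}
\dot g(t)=-\int_0^t\hat K(\tau)\,g(\tau)\,g(t-\tau)\,d\tau,\qquad g(0)=1 .
\end{equation}
For $\beta=0$ this is the equation of Ref.~\cite{DR2}. It also occurs in
Kraichnan's theory of the random oscillator~\cite{Kraichnan}.

\begin{theorem}[Relaxation law]\label{th:law}
Fix $R>0$ and $0<\alpha<1$. As $\Delta\to0$,
\begin{equation}\label{eq:law}
\E\,\Big|\rho_{ss'}(t)-p_s\delta_{ss'}-|g(t)|^2
\big[\rho_{ss'}(0)e^{-i(\varepsilon_s-\varepsilon_{s'})t}-p_s\delta_{ss'}\big]
\Big|^2\longrightarrow0 ,
\end{equation}
uniformly over nonrandom $\Psi$ with $\|H_0\Psi\|\le R$ and over
$t\in[0,\Delta^{-1+\alpha}]\cup[\Delta^{-1-\alpha},\infty)$.
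\end{theorem}

To describe the tail we need the tritronqu\'ee solution of the first Painlev\'e
equation,
\begin{equation}\label{eq:PI}
y''=y^2-x,\qquad y(x)=\sqrt x+O(|x|^{-2}),
\end{equation}
where the asymptotics holds in closed subsectors of
$-2\pi/5<\arg x<6\pi/5$~\cite{JK}. This solution is meromorphic and has
infinitely many poles $x_*$, near which $y\sim6/(x-x_*)^2$. By Theorem~1 of
Ref.~\cite{CHT}, whose variable is $z=6^{-1/5}e^{-i\pi/5}x$, all poles satisfy
$-4\pi/5<\arg x_*<-2\pi/5$ and $|x_*|\ge1.85\cdot6^{1/5}$. Hence
$\kappa=\min|\im x_*|$ exists and exceeds $1.55$.

\begin{theorem}[Exponential tail]\label{th:tail}
(a) For every $\beta$ and $c$ there are $C,\gamma>0$ such that
$|g(t)|\le Ce^{-\gamma t}$ for $t\ge0$.

(b) Let $\beta=0$ and $c=\sigma^2\varphi$, where $\varphi$ is a fixed
probability density of variance $w^2$ that satisfies (A3). Put
$\Gamma=(\sigma w^4/4)^{1/5}$. If $0<a<\kappa$, there is a $C_a$ such that, for
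all large $\sigma$,
\begin{equation}\label{eq:rate}
|g(t)|\le C_a\,e^{-a\Gamma t}\qquad\text{for all }t\ge0 .
\end{equation}
If $a>\kappa$, then \eqref{eq:rate} fails for all large $\sigma$, even with
$C_a$ replaced by any fixed power of $\sigma/w$.
\end{theorem}

For the flat band, $\Gamma=(cW^9/648)^{1/10}$. By part (a), the relaxation time
$T_g=\int_0^\infty|g(t)|dt$ is always finite. It also controls states that are
chosen with knowledge of $V$.

\begin{theorem}[Every state, every window]\label{th:all}
Fix $R,T>0$. With probability tending to one as $\Delta\to0$,
\begin{equation}\label{eq:all}
\int_{t_0}^{t_0+T}|\rho_{ss'}(t)-p_s\delta_{ss'}|^2\,dt\le50\,T_g
\end{equation}
holds simultaneously for all $s,s'$, all $t_0\in\R$ and all unit vectors $\Psi$
with $\|H_0\Psi\|\le R$.
\end{theorem}

The right side of \eqref{eq:all} does not depend on $T$. Some time average is
necessary here, because a state evolved backwards can be far from equilibrium at
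any prescribed instant.

\emph{Self-consistent Equation.}--- We begin with $g$. Its transform
$m(z)=-i\int_0^\infty e^{izt}g(t)dt$ should solve
\begin{equation}\label{eq:m}
\frac1{m(z)}=z-(K*m)(z),\qquad (K*m)(z)=\int K(\omega)\,m(z-\omega)\,d\omega .
\end{equation}
The following proof adapts ideas of Ajanki, Erd\H os and Kr\"uger~\cite{AEK}.
Translation invariance in energy will rule out spectral edges, which would
produce power-law tails.

\begin{lemma}\label{lem:m}
Equation \eqref{eq:m} has a solution $m(z)=\int\mu(dx)/(z-x)$ with $\mu$ a
probability measure. It extends analytically to a half-plane $\im z\ge-\gamma$
with $\gamma>0$, where it is bounded, Lipschitz and equal to $1/z+O(|z|^{-2})$.
The operators $\mathcal L_\eta f=f-m(\cdot+i\eta)^2\,K*f$ on bounded Borel
functions on $\R$ have uniformly bounded inverses for $\eta\ge0$.
\end{lemma}

\begin{proof}
The map $f\mapsto1/(z-K*f)$ preserves the Stieltjes transforms of probability
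measures, and it is a contraction on $\im z\ge2\|K\|_1^{1/2}$. By Vitali's
theorem, its iterates converge to a solution on $\im z>0$. On the line
$\im z=\eta$, the function $u=-\im m>0$ obeys
\begin{equation}\label{eq:u}
u=|m|^2(\eta+K*u).
\end{equation}
Choose $K_0,w_0>0$ with $K\ge K_0$ on $[-w_0,w_0]$. On an interval $I$ of length
$w_0$ we have $K*u\ge K_0\int_Iu$, so \eqref{eq:u} gives $\int_I|m|^2\le1/K_0$.
Also $\|K(\cdot+x)-K\|_2^2\le C|x|$. Hence $K*m$ is bounded and
$\frac12$-H\"older along the line, uniformly in $\eta$. Therefore
\[
\frac1{K_0}\ge\int_0^{w_0}|m(z+x)|^2dx\ge\int_0^{w_0}\frac{dx}{2|m(z)|^{-2}+Cx},
\]
which bounds $m$. It follows that $|m|\le C/(1+|z|)$. Since $K$ has bounded
variation, $m'=-m^2(1-(K*m)')$ is bounded too. So $m$ extends continuously to
$\eta=0$, where it is nonzero and \eqref{eq:u} persists. On the real line the set
$\{u>0\}$ is nonempty, because $\mu=u\,dx/\pi$. By \eqref{eq:u} it contains the
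$w_0$-neighborhood of each of its points. Thus $u>0$ everywhere.

The operator $m^2K*$ is compact, so $\mathcal L_\eta$ is invertible if it is
injective. Suppose $f=m^2K*f$ with $f\not\equiv0$. Then $f$ is continuous, and
iterating the equation shows that it decays faster than any exponential.
Convolution with $K$ is symmetric for the weight $e^{-\beta x}$, so \eqref{eq:u}
gives
\[
\int\frac{u|f|}{|m|^2}e^{-\beta x}dx\le\int u\,(K*|f|)\,e^{-\beta x}dx
=\int|f|\,(K*u)\,e^{-\beta x}dx\le\int\frac{u|f|}{|m|^2}e^{-\beta x}dx .
\]
Hence $|K*f|=K*|f|$ everywhere. It follows that $f$ has no zeros and has constant
phase. Then $m^2>0$, which contradicts $u>0$. The inverses are uniformly bounded
because $\mathcal L_\eta$ is norm continuous in $\eta$ and tends to $1$ as
$\eta\to\infty$.

Finally, consider the equation $f(x)=1/(x+\zeta-K*f(x))$ for a bounded function
$f$, with a complex parameter $\zeta$. At $\zeta=0$ and $f=m|_\R$, its
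linearization is $\mathcal L_0$. The implicit function theorem gives a locally
unique solution that is analytic in $\zeta$ near $0$. It equals $m(\cdot+\zeta)$
for $\im\zeta\ge0$, so it is a bounded continuation of $m$ to a strip below the
axis. Equation \eqref{eq:m} then gives the remaining claims.
\end{proof}

By \eqref{eq:m}, the solution of \eqref{eq:g} is $g(t)=\int e^{-ixt}\mu(dx)$. We
use this formula for all real $t$. Take $\gamma<1$. For $t>0$, shifting the
contour in the inverse transform gives
\begin{equation}\label{eq:contour}
g(t)=e^{-t}+\frac i{2\pi}\int_{\im z=-\gamma}e^{-izt}\Big[m(z)-\frac1{z+i}\Big]dz .
\end{equation}
This proves Theorem~\ref{th:tail}(a). Part (b) is proved in Section II of the
Supplemental Material.

\emph{Derivation.}--- We first record three consequences of (A1)--(A3).

(F1) We have $N=\Delta^{-1-o(1)}$, $\max v_{jk}\le\Delta^{1-o(1)}$,
$\min v_{jj}\ge\Delta^{1+o(1)}$ and $\sum_kv_{jk}\le C$. A fixed energy window
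contains $O(1/\Delta)$ levels, and $v_{jk}=O(\Delta)$ within it. Every symmetric
matrix with independent centered Gaussian entries obeys~\cite{BvH}
\begin{equation}\label{eq:BvH}
\E\|V\|\le C\max_j\Big(\sum_k\E V_{jk}^2\Big)^{1/2}
+C\max_{j,k}\big(\E V_{jk}^2\,\log N\big)^{1/2}.
\end{equation}
By Gaussian concentration, $\|V\|$ therefore has bounded moments, and $\|V\|\le C$
with overwhelming probability. By this we mean probability $1-O(\Delta^n)$ for
every $n$.

(F2) We have $\Delta\sum_bf(E_{sb})\to p_s\int f(E)e^{\beta E}dE$, uniformly over
functions $f$ that are supported in a fixed interval and have uniformly bounded
variation. This holds because the convergence in (A1) is automatically uniform
over subintervals of a fixed interval.

(F3) Every matrix $A$ obeys $\|(v_{jk}A_{jk})\|\le\Delta^{1-o(1)}\|A\|$. Indeed,
$c$ is a superposition of step functions with finite total weight. Each step
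function acts on $A$ as a triangular truncation, which has norm
$O(\log N)$~\cite{KP}.

Now put $t_*=\Delta^{-1+\alpha}$ and
\[
M(t)=g(t)e^{-iH_0t},\qquad\Sigma(t)=\hat K(t)M(t),\qquad D(t)=U(t)-M(t).
\]
For real $t$, write $(A\star f)(t)=\int_0^tA(\tau)f(t-\tau)d\tau$. For a real
$\chi\in C_c^\infty(\R)$ with $\chi(x)=\int\check\chi(q)e^{-iqx}dq$, define the
time average $f^\chi(t)=\int\check\chi(q)f(t+q)dq$. Thus $\psi^\chi=\chi(H)\psi$.
The next lemma is proved in Section I of the Supplemental Material.

\begin{lemma}\label{lem:D}
Fix $R$, $\alpha$ and $\chi$. The following limits are uniform over nonrandom
vectors $\Psi,\Psi'$ of norm at most one with $\|H_0\Psi\|,\|H_0\Psi'\|\le R$,
and over $j,k$ with $|E_j|,|E_k|\le R$:
\[
\text{(a)}\ \sup_{|t|\le t_*}\E|\langle\Psi',D(t)\Psi\rangle|^2\to0,\qquad
\text{(b)}\ \sup_{0\le t\le t_*}\E\|(D_{jk}\star\psi)^\chi(t)\|^2\to0 .
\]
\end{lemma}

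Let $O=\ket{s'}\bra s\otimes1-p_s\delta_{ss'}$, so that
$\langle\psi,O\psi\rangle=\rho_{ss'}-p_s\delta_{ss'}$. Conservation of
$\|H\psi\|$ gives $\|H_0\psi(t)\|\le R+2\|V\|$ at all times. Let $\Pi$ project
onto the levels in $[-R_1,R_1)$. Replacing $O$ by $\Pi O\Pi$ changes
$\langle\psi,O\psi\rangle$ by at most $2(R+2\|V\|)/R_1$, and the same bound holds
for the uncoupled evolution. We make this replacement in the next two proofs, and
let $R_1\to\infty$ after $\Delta\to0$.

\begin{proof}[Proof of Theorem~\ref{th:law} for $t\le t_*$]
Put $\xi=-iV\psi+\Sigma\star\psi$, so that
$\dot\psi=-iH_0\psi-\Sigma\star\psi+\xi$. By \eqref{eq:g}, $M$ solves this
equation without $\xi$. Hence $\psi=M\Psi+M\star\xi$, and
\begin{equation}\label{eq:duhamel}
\langle\psi(t),O\psi(t)\rangle=\langle\psi(t),OM(t)\Psi\rangle
+\int_0^tg(\theta)\,\langle\psi(t),Oe^{-iH_0\theta}\xi(t-\theta)\rangle\,d\theta .
\end{equation}
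By Lemma~\ref{lem:D}(a), the first term equals
$\langle M\Psi,OM\Psi\rangle+o(1)$ in mean square. This is the prediction in
\eqref{eq:law}. It remains to show that the integral is small.

Since $g\in L^1$, the vectors $\dot\psi$, $\xi$ and $\dot\xi$ are bounded by
$C(1+\|V\|)^2$ at all times. Take $\chi(x)=\chi_1(x/R_2)$ with $\chi_1(0)=1$.
Replacing $\psi,\xi$ by $\psi^\chi,\xi^\chi$ in the integral then makes an error
$O(1/R_2)$ in root mean square, uniformly in $t$. We may thus fix $\chi$ and, by
dominated convergence, also $\theta$. Put
\[
B=Oe^{-iH_0\theta},\qquad t'=t-\theta,\qquad
\sa=B^*\psi^\chi(t),\qquad\sfb=\psi^\chi(t').
\]
We must show that $\E|X|^2\to0$, uniformly for $\theta\le t\le t_*$, where
\begin{equation}\label{eq:X}
X=\langle\sa,\xi^\chi(t')\rangle
=-i\sum_{jk}V_{jk}\bar\sa_j\sfb_k+\langle\sa,(\Sigma\star\psi)^\chi(t')\rangle .
\end{equation}
Only levels with $|E_j|,|E_k|\le R_1+W$ occur in this sum.

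In $\E[\bar XX]$ we integrate the explicit $V_{jk}$ by parts, as is customary for
resolvents~\cite{KKP}. The rule is $\E[V_{jk}F]=v_{jk}\E[\partial_{jk}F]$, where
$\partial_{jk}$ is the derivative along $\ket j\bra k+\ket k\bra j$. Duhamel's
formula gives
\begin{equation}\label{eq:dpsi}
\partial_{jk}\psi_l=-i\,(U_{lj}\star\psi_k+U_{lk}\star\psi_j).
\end{equation}

The derivatives that act on $\bar X$ add up to a single derivative along
$Z+Z^{T}$, where $Z_{jk}=v_{jk}\bar\sa_j\sfb_k$ has Hilbert--Schmidt norm
$O(\Delta)$. The derivative of $X$ along a symmetric matrix of unit operator norm
is at most $C(1+t)(1+\|V\|)$. So these terms contribute $O(\Delta t_*)=o(1)$.

Next let the derivatives act on $\sfb_k$ and $\bar\sa_j$. Two of the four terms
given by \eqref{eq:dpsi} are time integrals of
\[
\sum_{jk}v_{jk}\,\bar\sa_j\,U_{kj}(\tau)\,\psi_k(r)\qquad\text{and}\qquad
\sum_{jk}v_{jk}\,\overline{\psi_j(r)}\;\overline{(B^*U(\tau))_{jk}}\,\sfb_k .
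\]
The total weight of the integration is $O(1+t)$. By (F3), these terms are at most
$t_*\Delta^{1-o(1)}=o(1)$.

To write the other two terms, note that column $j$ of $B$ has at most one nonzero
entry, say in row $j'$. Including the last term of \eqref{eq:X}, we obtain
$\E|X|^2=\E[\bar X(X_1+X_2)]+o(1)$, where
\[
X_1=\sum_j\bar\sa_j\Big[\Big(\Sigma_{jj}-\sum_kv_{jk}U_{kk}\Big)\star\psi_j\Big]^\chi(t'),
\qquad
X_2=\sum_{jk}v_{jk}B_{j'j}\,\sfb_k\,\overline{(U_{j'j}\star\psi_k)^\chi(t)} .
\]
Insert $U=M+D$. The parts containing $D$ are bounded by
\[
C\Delta\sum_k\|(D_{kk}\star\psi)^\chi(t')\|
+C\Delta\sum_j\|(D_{j'j}\star\psi)^\chi(t)\| .
\]
Each sum has $O(1/\Delta)$ terms, so this vanishes in mean square by
Lemma~\ref{lem:D}(b). The part of $X_1$ containing $M$ is at most
\[
C\int_\R|g(\tau)|\max_{|E_j|\le R_1}
\Big|\hat K(\tau)-\sum_kv_{jk}e^{-i(E_k-E_j)\tau}\Big|\,d\tau .
\]
The part of $X_2$ containing $M$ is zero if $s\ne s'$, because then $j'\ne j$. If
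$s=s'$, it is at most
\[
C\int_\R|g(\tau)|\max_k\Big|\sum_jv_{jk}O_{jj}e^{iE_j(\tau-\theta)}\Big|\,d\tau .
\]
Both integrals tend to zero by (F2) and dominated convergence. In the second we
use that $O_{jj}$ equals $1-p_s$ on a fraction $p_s$ of the levels and $-p_s$ on
the rest. Since $\E|X|^2\le C$, we conclude that $\E|X|^2\to0$.
\end{proof}

Late times require Theorem~\ref{th:all}, which we prove next. The idea is that
rounding the energies produces an exact rotation symmetry. This symmetry lets us
move the randomness from the Hamiltonian to the observable.

\begin{proof}[Proof of Theorem~\ref{th:all}]
Define
\[
\cN_H(A)=\sup_{\|\Psi\|=1}\Big(\int_0^T|\langle\psi(t),A\psi(t)\rangle|^2dt\Big)^{1/2}.
\]
This is a seminorm in $A$, with $\cN_H(A^*)=\cN_H(A)\le\sqrt T\|A\|$. As a
function of $H$, it has Lipschitz constant at most $2T^{3/2}\|A\|$ in operator
norm. The supremum covers every $t_0$, since $\psi(t_0)$ is again a unit vector.
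By Gaussian concentration and $9\pi^2/2<50$, it suffices to prove
\begin{equation}\label{eq:goal}
\limsup_{\Delta\to0}\E\,\cN_H(O)\le3\pi\sqrt{T_g/2}.
\end{equation}

\emph{Rounding.} Divide $[-R_1,R_1)$ into cells of width $\theta$, and move each
level in this window to the midpoint of its cell. Let $\tilde H$ be the
Hamiltonian built from these energies by \eqref{eq:var}, using the same standard
Gaussians. The variances of $V-\tilde V$ are at most $2|v_{jk}-\tilde v_{jk}|$.
Their row sums are $O(\theta)+o(1)$, by (F2) and the bounded variation of $c$. So
\eqref{eq:BvH} gives $\E\|H-\tilde H\|\le C\sqrt\theta+o(1)$. We may therefore
work with $\tilde H$ and let $\theta\to0$ after $\Delta\to0$. The law of
$\tilde H$ is invariant under orthogonal transformations that act within cells.

\emph{Elementary observables.} Call $J=\sum_{i=1}^nJ_i$ elementary if each $J_i$
is a real partial isometry from a subspace $\cK_i$ onto a subspace $\cK_i'$, and
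the $2n$ subspaces are mutually orthogonal, each lying in one cell and having
dimension of order $1/\Delta$. In particular $n=O(1)$. We claim that $O/2$ lies
within $o(1)$ of the convex hull of the elementary observables.

If $s\ne s'$, then $O$ shifts energies by a constant. It is thus a sum of two
operators, each of which maps the $s$-parts of cells to the $s'$-parts of
distinct cells by real contractions. By the singular value decomposition, each
contraction is a convex combination of partial isometries of maximal rank.

If $s=s'$, a change of size $o(1)$ makes $O$ traceless on each cell, with diagonal
entries in $[-1,1]$. The extreme points of the set of such diagonal matrices have
equally many entries $+1$ and $-1$ in each cell, and at most one zero. Pairing the
entries $\pm1$ and rotating each pair by $45^\circ$ writes such a matrix as
$J+J^T$. This proves the claim.

\emph{Gaussian comparison.} By invariance, $\E\cN_{\tilde H}(J)$ is unchanged if
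each $J_i$ is replaced by $J_iQ_i$, where the $Q_i$ are independent Haar
orthogonal matrices on $\cK_i$. Let $\Xi_i$ be a real matrix on $\cK_i$ with
independent centered Gaussian entries of variance $1/\dim\cK_i$. In its polar
decomposition $\Xi_i=Q_i|\Xi_i|$, the two factors are independent. The
quarter-circle law gives $\E|\Xi_i|=(8/3\pi+o(1))\,1$. Jensen's inequality, used
as in Ref.~\cite{Tropp}, then yields
\begin{equation}\label{eq:jensen}
\E\cN_{\tilde H}(J)\le\frac{3\pi}8\,\E\cN_{\tilde H}(\Xi)+o(1),\qquad
\Xi=\sum_iJ_i\Xi_i .
\end{equation}

\emph{The Gaussian bound.} By duality,
$\cN_{\tilde H}(\Xi)\le\sup_{\|f\|_2\le1}\|A_f\|$, where
$A_f=\int_0^Tf(t)\tilde U(t)^*\Xi\,\tilde U(t)dt$. The matrix
$\tilde U(t)^*\Xi\,\tilde U(t)$ is Lipschitz in $t$, with constant
$2(R_1+\|\tilde V\|)\|\Xi\|$. Up to an error of arbitrarily small mean, we may
therefore restrict $f$ to a finite set that does not depend on $\Delta$.

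Given $\tilde H$, the matrix $A_f$ is centered Gaussian. Corollary~2.2 and
Lemma~2.5 of Ref.~\cite{BBvH} imply that any such $N\times N$ matrix $A$ obeys
\begin{equation}\label{eq:BBvH}
\mathbb P\big[\|A\|>2\varsigma+C(\varsigma\upsilon)^{1/2}(\log N)^{3/4}
+C\upsilon x\big]\le e^{-x^2}.
\end{equation}
Here $\varsigma^2=\max(\|\E AA^*\|,\|\E A^*A\|)$, and $\upsilon^2$ is the norm of
the covariance matrix of the entries of $A$. Unitary conjugation preserves the
Hilbert--Schmidt norm, so $\upsilon=O(\sqrt\Delta)$ for $A_f$.

For nonrandom $Z$, the matrix $\E[\Xi Z\Xi^T]$ acts on $\cK_i'$ as the normalized
trace $\mathrm{tr}_{\cK_i}Z$, and it vanishes on the orthogonal complement of
these spaces. The same holds for $\E[\Xi^TZ\Xi]$, with $\cK_i$ and $\cK_i'$
exchanged. Young's inequality thus gives
\[
\varsigma^2\le\int_{-T}^T\max_{\cK}|\mathrm{tr}_{\cK}\tilde U(\tau)|\,d\tau ,
\]
where $\cK$ runs over the $2n$ subspaces. We have $\|M(\tau)\|=|g(\tau)|$. By
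Lemma~\ref{lem:D}(a), the mean of the right side is therefore at most
$2T_g+C\sqrt\theta+o(1)$. Now \eqref{eq:BBvH} gives
$\E\cN_{\tilde H}(\Xi)\le2(2T_g+C\sqrt\theta)^{1/2}+o(1)$. Together with the claim
and \eqref{eq:jensen}, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:law} for $t\ge\Delta^{-1-\alpha}$]
Fix $T$ and let $0\le r\le T$. Evolving with $H$ for a time $t+r$ is the same as
evolving with $(1+r/t)H$ for a time $t$. By (F1), the relative entropy between the
Gaussian laws of $(1+r/t)H$ and $H$ is at most
\[
C\,\frac{T^2}{t^2}\Big(N^2+\sum_j\frac{E_j^2}{v_{jj}}\Big)\le\Delta^{2\alpha-o(1)}.
\]
By Pinsker's inequality, their total variation distance tends to zero. Since
$\rho$ is bounded, Theorem~\ref{th:all} gives
\[
\E|\rho_{ss'}(t)-p_s\delta_{ss'}|^2
=\frac1T\int_0^T\E|\rho_{ss'}(t+r)-p_s\delta_{ss'}|^2dr+o(1)
\le\frac{50\,T_g}T+o(1),
\]
uniformly in $t$ and $\Psi$. As $T$ is arbitrary and $g(t)\to0$, this proves
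\eqref{eq:law}.
\end{proof}

\emph{Discussion.}--- Theorem~\ref{th:law} confirms the finding of GHL that one
function governs both thermalization and decoherence. That function is not
\eqref{eq:GHL}. For $\beta=0$, in the notation of Theorem~\ref{th:tail}(b),
Eq.~\eqref{eq:g} gives
\[
g(t)=1-\tfrac12\sigma^2t^2+\tfrac1{24}(2\sigma^4+\sigma^2w^2)t^4+O(t^6),
\qquad e^{-2\Lambda(t)}-|g(t)|^2=\tfrac1{12}\sigma^4t^4+O(t^6).
\]
The two factors agree to first order in $c$, but they differ at every nonzero
coupling. At strong coupling, $g(t/\sigma)$ tends to the Bessel form $J_1(2t)/t$
of Refs.~\cite{DR1,DR2}, and not to a Gaussian.

Theorem~\ref{th:tail}(b) shows how the power-law tail of the Bessel form is cut
off. The rate depends on the second moment of the profile, and not on $c(0)$.
Numerically, the first pole of $y$ has modulus $2.384\cdot6^{1/5}$ and argument
$-3\pi/5$~\cite{JK}. Taking it as the pole nearest to the real axis gives
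$\kappa\approx3.24$. The flat-band rate for $\rho$ is then
$2\kappa\Gamma\approx3.4\,c^{1/10}W^{9/10}$, in place of $2\pi c$. These numerical
values play no part in the proofs. The appearance of the tritronqu\'ee solution at
the local spectral edge of a slowly varying band matrix was found, by formal
asymptotics, by Silvestrov~\cite{Silvestrov}. Our contribution is a proof that
extends below the real axis as far as the nearest pole, and the decay rate that
follows from it.

Applying Theorem~\ref{th:all} to eigenstates and letting $T\to\infty$ shows that
every eigenstate in a bounded energy window is locally thermal. GHL derived this
for the ensemble average, and Ref.~\cite{ER} proves it with an optimal error for
Wigner-type matrices. The new content of \eqref{eq:all} is that it also covers
all superpositions, on the time scale $T_g$. Related results are the fast escape
of every initial state from a small Haar-random subspace~\cite{GHT} and the
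finite-window bounds of Refs.~\cite{Vikram,Cwiklinski}.

Our results have several limits. We give no rate of convergence in $\Delta$, and
the coupling is real and Gaussian. For $\Delta^{-1+\alpha}<t<\Delta^{-1-\alpha}$
we have proved only the time-averaged statement \eqref{eq:all}. The
strong-coupling rate is established for $\beta=0$, and its optimality refers to
bounds with a prefactor at most polynomial in the coupling. Finding this rate at
finite temperature remains open.

\newpage
\section*{Supplemental Material}

\subsection*{I. Estimates on the propagator}

We prove Lemma~\ref{lem:D}. Let $G(z)=(z-H)^{-1}$ and $\eta_*=1/t_*$. We first
show that there is an event $\mathcal E$ of overwhelming probability on which,
for each fixed $R'$,
\begin{equation}\label{eq:local}
\sup_{|\re z|\le R',\ \im z=\eta_*}\ \max_{j,k}
|G_{jk}(z)-\delta_{jk}m(z-E_j)|=o(1).
\end{equation}
Here the $o(1)$ is nonrandom. The argument is the usual one for local
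laws~\cite{AEK}. We include it because our energy range is unbounded.

\emph{Schur complements.} Let $G^{(j)}$ be the resolvent of $H$ with row and column
$j$ removed, padded with zeros. Put $Z_{jk}=\sum_lV_{jl}G^{(j)}_{lk}$. For
$k\ne j$,
\begin{equation}\label{eq:schur}
\frac1{G_{jj}}=z-E_j-V_{jj}-\sum_lZ_{jl}V_{lj},\qquad G_{jk}=G_{jj}Z_{jk},\qquad
G_{kk}=G^{(j)}_{kk}+G_{jj}Z_{jk}^2 .
\end{equation}
Let $\mathcal E$ be the event that $\|V\|\le C$, that $|V_{jj}|\le\Delta^{1/4}$,
and that
\[
\Big|\sum_lZ_{jl}V_{lj}-\sum_lv_{jl}G^{(j)}_{ll}\Big|
\le\Delta^{1-\alpha/4}\|G^{(j)}\|_{\rm HS},\qquad
|Z_{jk}|^2\le\Delta^{1-\alpha/2}\sum_l|G^{(j)}_{lk}|^2 ,
\]
for all $j\ne k$ and all $z$ with $|z|\le1/\Delta$ and $\eta=\im z\ge\eta_*$. Row
$j$ of $V$ is independent of $G^{(j)}$. So at a single $z$ these bounds hold with
overwhelming probability, by (F1), Gaussian tails and the Hanson--Wright
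inequality~\cite{RV}. A polynomially fine grid extends them to all $z$.

Work on $\mathcal E$, with $|\re z|\le R'$. Put $\sm(x)=m(z-x)$,
$\phi_j=G_{jj}-\sm(E_j)$ and $d=\max_j|\phi_j|$, and suppose that $d\le1$. The
matrix $G-G^{(j)}$ has rank one and trace norm
$|\im G_{jj}|/(\eta|G_{jj}|)\le1/\eta$. Hence
$\|G^{(j)}\|_{\rm HS}^2=|\im\operatorname{Tr}G^{(j)}|/\eta\le CN/\eta$, and
\eqref{eq:schur} becomes
\begin{equation}\label{eq:sce}
1/G_{jj}=z-E_j-\sum_lv_{jl}G_{ll}+o(1).
\end{equation}

\emph{Stability.} Define
\[
\cS_\Delta f(x)=\Delta\sum_lc(x-E_l)e^{-\beta(x+E_l)/2}f_l,\qquad
\cS f(x)=\int K(\omega)f(x+\omega)d\omega ,
\]
where $f_l=f(E_l)$ if $f$ is a function. Both operators are bounded in the
supremum norm. Suppose $f$ ranges over a bounded family of functions whose
variations are uniformly bounded on each compact set. Then
\begin{equation}\label{eq:quad}
\|\sm\,(\cS_\Delta-\cS)f\|_\infty=o(1).
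\end{equation}
This follows from (F2) for bounded $x$, and from the decay of $\sm$ for large $x$.

Subtract \eqref{eq:sce} from $1/\sm(E_j)=z-E_j-\cS\sm(E_j)$, and use
\eqref{eq:quad} with $f=\sm$. This gives
\[
\phi_j=\Phi(E_j)+O(d^2)+o(1),\qquad\Phi=\sm^2\cS_\Delta\phi .
\]
The function $\Phi$ is admissible in \eqref{eq:quad}, because $c$ has bounded
variation. Applying $\sm^2\cS_\Delta$ to the last display therefore gives
$\Phi-\sm^2\cS\Phi=O(d^2)+o(1)$. After the reflection $x\mapsto\re z-x$, the left
side is $\mathcal L_\eta\Phi$. By Lemma~\ref{lem:m}, we have shown that $d\le1$
implies $d\le Cd^2+o(1)$.

Now $d\le2/\eta$, and $d$ is continuous in $\eta$. Lowering $\eta$ from a large
constant shows that $d=o(1)$ at $\eta=\eta_*$. For $j\ne k$ we have
$\sum_l|G^{(j)}_{lk}|^2\le|G^{(j)}_{kk}|/\eta_*$, so \eqref{eq:schur} gives
$|Z_{jk}|^2\le C\Delta^{\alpha/2}(1+|Z_{jk}|^2)$. Thus $G_{jk}=o(1)$, which proves
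\eqref{eq:local}.

\emph{Passage to the time domain.} Write $D_{jk}(\tau)=\int e^{-ix\tau}\lambda(dx)$,
and let $\mu_l$ be the spectral measure of $H$ in the state $\ket l$. The measure
$\lambda$ is real, and $|\lambda|\le\mu_j+\mu_k+\mu(\cdot-E_j)$. Let $\lambda'$ be
its restriction to $[-R',R']$, and let $D'$ be the Fourier transform of
$\lambda'$. We have $\int x^2d\mu_j\le(R+\|V\|)^2$, and likewise for $\mu_k$. So on
$\mathcal E$ the total variation of $\lambda-\lambda'$ tends to zero as
$R'\to\infty$, uniformly in $\Delta$.

Consider the Poisson integral of $\lambda'$ at height $\eta_*$. By
\eqref{eq:local}, it is bounded on $[-2R',2R']$ and tends to zero away from
$\pm R'$. Outside $[-2R',2R']$ it is $O(\eta_*/x^2)$. It thus tends to zero in
$L^1$ and in $L^2$. Its Fourier transform is $e^{-\eta_*|\tau|}D'(\tau)$, so on
$\mathcal E$
\begin{equation}\label{eq:Dprime}
\sup_{|\tau|\le2t_*}|D'(\tau)|+\int_0^{t_*}|D'(\tau)|^2d\tau=o(1).
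\end{equation}
Letting $R'\to\infty$, we obtain $\E|D_{jk}(t)|^2\to0$. This is uniform over
$|t|\le t_*$ and over $j,k$ in any fixed energy window.

The law of $H$ is invariant under sign changes of the basis vectors. Average over
these signs. For $\Psi,\Psi'$ supported in a fixed window, this gives
$\E|\langle\Psi',D\Psi\rangle|^2\le C\max_{j,k}\E|D_{jk}|^2$, with the maximum
taken over that window. Part (a) follows by truncating $\Psi$ and $\Psi'$.

For part (b), we have $(D_{jk}\star\psi)^\chi(t)=F(H)\Psi$, where
\[
F(x')=i\int\frac{\chi(x)e^{-ixt}-\chi(x')e^{-ix't}}{x-x'}\,\lambda(dx).
\]
A sign change of the basis multiplies $F$ by $\pm1$. Averaging over signs
therefore gives
\[
\E\|F(H)\Psi\|^2=\sum_l|\Psi_l|^2\,\E\int|F|^2d\mu_l .
\]
The complement of $\mathcal E$ is negligible, because $|F|\le C(1+t)$.

Choose $R'$ so large that $\chi$ is supported in $[-R'/2,R'/2]$. Then
$\lambda-\lambda'$ contributes at most $C/R'$ to $F$. With
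$A(x')=\int_0^tD'(\tau)e^{ix'\tau}d\tau$, the contribution of $\lambda'$ is
\[
\chi(x')e^{-ix't}A(x')+\int dq\,\check\chi(q)\int_0^qD'(t+r)e^{-ix'(q-r)}dr .
\]
The second term is uniformly $o(1)$ by \eqref{eq:Dprime}. For the first, we use
Gallagher's large sieve argument~\cite{Gallagher}. Cover the support of $\chi$ by
disjoint intervals $I$ of length $\eta_*$. By \eqref{eq:local}, each has
$\mu_l(I)\le C\eta_*$. Moreover,
$\eta_*\sup_I|A|^2\le2\int_I(|A|^2+\eta_*^2|A'|^2)$. Since $\eta_*t\le1$,
Plancherel's theorem and \eqref{eq:Dprime} give
\[
\int|\chi A|^2d\mu_l\le C\int_0^t|D'(\tau)|^2d\tau=o(1).
\]
Letting $R'\to\infty$ proves (b). \qed

\subsection*{II. The decay rate at strong coupling}

We prove Theorem~\ref{th:tail}(b). Put $h(\zeta)=\sigma m(\sigma\zeta)$ and
$\delta=(w^2/2\sigma^2)^{2/5}$, so that $\Gamma=\sigma\delta$. Equation
\eqref{eq:m} becomes
\begin{equation}\label{eq:h}
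h\,(\zeta-Ph)=1,\qquad Pf(\zeta)=\int\varphi(\omega)f(\zeta-\omega/\sigma)\,d\omega .
\end{equation}
Since $\varphi$ is even,
\begin{equation}\label{eq:taylor}
(P-1)f=\delta^{5/2}f''+O(\delta^5\sup|f''''|),
\end{equation}
where the supremum is over a horizontal segment of length $O(\delta^{5/4})$. For
$P=1$, the solution would be the semicircle transform
$h_{\rm sc}=(\zeta-\sqrt{\zeta-2}\sqrt{\zeta+2})/2$.

Fix $0<a<\kappa$ and let $\Omega=\{\im\zeta\ge-a\delta\}$. Let $\mathcal A$ be the
space of continuous functions on $\Omega$ that are analytic inside and vanish at
infinity, with the supremum norm. Constants may depend on $a$ and $\varphi$, but
not on $\delta$.

\emph{An approximate solution.} We smooth out the two square roots in
$h_{\rm sc}$ by setting
\[
Y_+(\zeta)=\delta^{1/2}y\Big(\frac{\zeta-2}\delta\Big),\qquad
Y_-(\zeta)=i\,\overline{Y_+(-\bar\zeta)},\qquad h_0=\frac{\zeta-Y_+Y_-}2 .
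\]
These functions are analytic on $\Omega$, and
$h_0(-\bar\zeta)=-\overline{h_0(\zeta)}$. We claim that the residual
\begin{equation}\label{eq:res}
\cR=h_0(\zeta-Ph_0)-1=\tfrac14(\zeta^2-4-Y_+^2Y_-^2)-h_0(P-1)h_0
\end{equation}
is $O(\delta^{3/2})$ on $\Omega$.

For $|\zeta|\ge4$, Eq.~\eqref{eq:PI} gives
$h_0=h_{\rm sc}+O(\delta^{5/2}|\zeta|^{-3/2})$, and $h_0''$ is bounded. Hence
$\cR=O(\delta^{5/2})$ there, and $h_0\in\mathcal A$. By symmetry, it remains to
treat $|\zeta|\le4$ with $\re\zeta\ge0$. Put $\varrho=|\zeta-2|+\delta$. By
\eqref{eq:PI} and Cauchy's estimates,
\[
Y_+^{(n)}=O(\varrho^{1/2-n}),\qquad Y_+^2=\zeta-2+\delta^{5/2}Y_+'',\qquad
Y_-=\sqrt{\zeta+2}+O(\delta^{5/2}),
\]
and the derivatives of $Y_-$ are bounded. Hence
\begin{equation}\label{eq:h0}
h_0=1-Y_++O(\varrho),\qquad h_0''=-Y_+''+O(\varrho^{-1/2}),\qquad
h_0''''=O(\varrho^{-7/2}).
\end{equation}
With \eqref{eq:taylor}, the two terms of \eqref{eq:res} are therefore
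\begin{align*}
\tfrac14(\zeta^2-4-Y_+^2Y_-^2)&=-\delta^{5/2}Y_+''+O(\delta^{5/2}\varrho^{-1/2}),\\
-h_0(P-1)h_0&=\delta^{5/2}Y_+''+O(\delta^{5/2}\varrho^{-1}+\delta^5\varrho^{-7/2}).
\end{align*}
The leading terms cancel, and $\varrho\ge\delta$ gives the claim.

\emph{The linearized equation.} We next show that, for small $\delta$,
\begin{equation}\label{eq:inv}
\|(1-h_0^2P)^{-1}\|_{\mathcal A\to\mathcal A}\le C\delta^{-1/2}.
\end{equation}
The operator $h_0^2P$ is compact, because $P$ maps bounded functions to Lipschitz
functions and $h_0$ vanishes at infinity. So if \eqref{eq:inv} fails, there is a
sequence $\delta\to0$ with functions $\phi\in\mathcal A$ such that
\begin{equation}\label{eq:contra}
\|\phi\|=1,\qquad\|\phi-h_0^2P\phi\|=o(\delta^{1/2}).
\end{equation}
The maximum of $|\phi|$ is attained at some $\zeta_0\in\partial\Omega$, and by
symmetry we may take $\re\zeta_0\ge0$. Then $|h_0(\zeta_0)|\ge1-o(1)$. On
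$\partial\Omega$, the function $h_0$ converges uniformly to the boundary value of
$h_{\rm sc}$, whose modulus is less than one outside $[-2,2]$. So along a
subsequence $\zeta_0\to\zeta_*\in[0,2]$. We pass to further subsequences without
comment.

Suppose first that $\zeta_*<2$. Then $\lambda=h_{\rm sc}(\zeta_*)^2$ has modulus
one and differs from $1$. The functions $P\phi(\zeta_0+x/\sigma)$ of $x\in\R$ are
uniformly Lipschitz. By \eqref{eq:contra}, $\phi(\zeta_0+x/\sigma)$ thus converges
locally uniformly to a continuous $\Phi$ with $\Phi=\lambda\,\varphi*\Phi$ and
$|\Phi(0)|=\sup|\Phi|=1$. Equality in the triangle inequality forces
$\Phi=\Phi(0)/\lambda$ near $0$. This contradicts $\lambda\ne1$.

Now suppose that $\zeta_*=2$. If $(\zeta_0-2)/\delta$ has a finite limit $x_0$, put
$r=\delta$. If it diverges, put $r=|\zeta_0-2|$. In both cases define
\[
\Phi_\delta(x)=\phi(\zeta_0+\delta^{5/4}r^{-1/4}x),
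\]
and let $\Phi$ be a weak-$*$ limit of $\Phi_\delta$ in $L^\infty(\R)$. In the
variable $x$, the kernel of $P$ has variance $2r^{1/2}\to0$. By \eqref{eq:contra},
\begin{equation}\label{eq:scaled}
r^{-1/2}(P-1)\Phi_\delta=r^{-1/2}(1-h_0^2)\,P\Phi_\delta+o(1).
\end{equation}
By \eqref{eq:h0}, the coefficient $r^{-1/2}(1-h_0^2)$ is at most $C(1+|x|)$ in
modulus, and it converges locally uniformly to a limit $2q(x)$. In the first case
$q(x)=y(x_0+x)$. In the second, $q$ is the constant $1$ or $i$. Testing
\eqref{eq:scaled} against smooth functions gives $\Phi''=2q\Phi$.

To see that $\Phi\ne0$, take $n=\lfloor\theta r^{-1/2}\rfloor$ with $\theta>0$
small. Summing \eqref{eq:scaled} over $n$ steps gives
$|P^n\Phi_\delta(0)-\Phi_\delta(0)|\le C\theta$. By the local central limit
theorem, the kernel of $P^n$ converges in $L^1$ to a Gaussian of variance
$2\theta$. So a Gaussian average of $\Phi$ has modulus at least $1-C\theta>0$.

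For $q=1$ or $q=i$, the equation $\Phi''=2q\Phi$ has no nonzero bounded solution on
$\R$. This excludes the second case. In the first case, the $\Phi_\delta$ are
bounded and analytic on $\im x>0$. They converge there to the Poisson integral of
$\Phi$, which is thus a nonzero bounded analytic solution of
$\Phi''=2y(x_0+x)\Phi$. Let $S(\eta)=\sup_{\im x\ge\eta}|\Phi|$. Cauchy's estimate
for $\Phi''$ and \eqref{eq:PI} give $S(\eta+1)\le C\eta^{-1/2}S(\eta)$ for large
$\eta$. But $\log S$ is convex by the three-lines theorem, so $S(\eta+1)/S(\eta)$
cannot tend to zero. This contradiction proves \eqref{eq:inv}.

\emph{The upper bound.} The function $h_0+\phi$ solves \eqref{eq:h} exactly when
\[
(1-h_0^2P)\phi=-h_0\cR-\cR\phi+h_0\,\phi\,P\phi .
\]
By \eqref{eq:inv} and $\cR=O(\delta^{3/2})$, the contraction principle gives a
solution $\phi\in\mathcal A$ with $\|\phi\|=O(\delta)$. Any two solutions of
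\eqref{eq:h} obey $h_1-h_2=h_1h_2P(h_1-h_2)$. They therefore coincide on any
half-plane where both are bounded by $1/2$. Consequently $h$ extends to $\Omega$,
with
\begin{equation}\label{eq:hfinal}
h=h_0+O(\delta).
\end{equation}
In particular, $h$ is bounded and equals $1/\zeta+O(|\zeta|^{-2})$ on $\Omega$,
uniformly in $\delta$. Apply \eqref{eq:contour} to $h$ and $g(t/\sigma)$, with
$\gamma=a\delta$. This gives $|g(t/\sigma)|\le C_ae^{-a\delta t}$, which is
\eqref{eq:rate}.

\emph{Optimality.} Put $Y(x)=\delta^{-1/2}[1-h(2+\delta x)]$. By \eqref{eq:h0} and
\eqref{eq:hfinal}, $Y\to y$ locally uniformly on $\im x>-\kappa$. Suppose that
$|g(t)|\le(\sigma/w)^Ae^{-a\Gamma t}$ for all $t\ge0$, along a sequence
$\sigma\to\infty$, with some $a>\kappa$. Fix $a'\in(\kappa,a)$. Then $Y$ is
analytic on $\im x>-a'$, and it is bounded there by a power of $1/\delta$.
Equation \eqref{eq:h} continues to this half-plane, where it reads
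\begin{equation}\label{eq:Y}
\delta^{-1/2}(P-1)Y=\frac{Y^2}{1-\delta^{1/2}Y}-x .
\end{equation}
By \eqref{eq:taylor}, the left side is $Y''+O(\delta^{1/2}\sup|Y''''|)$, where the
supremum is over a segment of length $O(\delta^{1/4})$.

Let $x_*$ be a pole of $y$ with $\im x_*=-\kappa$. Choose $r_0>0$ so that the disc
$|x-x_*|\le2r_0$ lies in $\im x>-a'$ and contains no other pole. Move a disc of
radius $r_0/4$ once around the circle $|x-x_*|=r_0$, starting at the top, where
$Y\to y$. Stop if the maximum of $|Y-y|$ on the moving disc reaches $1$.

On each disc visited, $|Y|\le C$. The three-circles theorem and the polynomial
bound then give $|Y|\le C'$ within distance $1/\log(1/\delta)$ of the disc. Hence
$|Y''''|\le C\log^4(1/\delta)$ within half that distance. So \eqref{eq:Y} gives
$Y''=Y^2-x+o(1)$, uniformly on the discs visited. Gronwall's inequality, applied
along the circle and then along radii of the discs, shows that $Y-y=o(1)$ on all
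of them.

For small $\delta$ the disc therefore never stops, and $Y\to y$ on the whole
circle. But $Y$ is analytic inside the circle, so $\oint(x-x_*)Y\,dx=0$, whereas
$\oint(x-x_*)y\,dx=12\pi i$. This contradiction completes the proof. \qed

\end{document}
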